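# Typical gradients reach the barren plateau before their variance in two CZ-ladder circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barren plateaus are diagnosed through the variance of a gradient. We ask whether this variance describes the circuit one actually draws, at depths where it is still decaying. We study the one-dimensional circuit of McClean *et al.*, with $L$ layers of random Pauli rotations and controlled-$Z$ gates on an open chain of $n$ qubits, and their objective $Z_1Z_2$. For large $n$ and $L$, we show that the variance of the first gradient component is $e^{-\gamma L+o(L)}$ until it meets the plateau value $2^{-n}$ at depth $L_*=n\ln 2/\gamma$. We then show that typical gradients decay at a strictly faster rate. Up to any fixed fraction of $L_*$ below one, all but an exponentially small fraction of circuits have a whole gradient vector that is exponentially smaller, in $L$, than the standard deviation of that one component. Typical circuits therefore reach the plateau earlier by a constant factor, and sampling the variance directly takes exponentially many circuits. The same results hold for a fixed $R_YR_Z$ ansatz in which only the angles are random. We prove that the difference between the rates is positive, but do not evaluate it.

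---

A hybrid quantum-classical algorithm can follow a gradient only if the gradient is large enough to measure. McClean *et al.* [1] showed that in sufficiently random circuits its variance is exponentially small in the number of qubits. They also simulated the onset of this effect in a one-dimensional circuit. Their Figure 4 shows the sample variance falling with depth and then levelling off at a height set by the number of qubits.

The variance has since become the standard measure of trainability [2]. It has been bounded for shallow circuits with local objectives [3], as a function of depth for circuits with Haar random entangling gates [4], and near special initial points [5]. A small variance forces the gradient to be small with high probability. The converse needs an argument, since a variance can be carried by rare circuits. For Haar random unitaries the converse holds, because the outputs are asymptotically Gaussian [6]. It fails for unentangled circuits with a global objective [3], where the gradient is a product of independent factors.

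The falling part of the curves in Ref. [1] belongs to neither case. There the objective is local, and the gradient is a sum over exponentially many uncorrelated paths. One might expect such a sum to be about as large as its standard deviation. On the other hand, physical arguments relate entanglement and correlations in random circuits to directed polymers [7, 8], whose typical and mean weights differ. We know of no proof that decides between these pictures for a local observable in a scrambling circuit with continuous angles.

Here we decide the question for the circuit of Ref. [1]. We identify the decay rate of the variance with the norm of an operator, and show that this rate governs the whole descent to the plateau. We then prove that a typical circuit descends strictly faster. The proof adapts Lacoin's method for directed polymers [9] to a process that we cannot solve and whose state is an entire Pauli string. We end with the consequences for simulations and a comparison with classical networks.

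### Mean and typical gradients in random circuits

Let $R_P(\theta)=e^{-i\theta P/2}$ and $W=\prod_{j=1}^{n-1}\mathrm{CZ}_{j,j+1}$. The circuit and objective are

$$
U=WG_L\cdots WG_1,\qquad E=\langle\psi_0|U^\dagger HU|\psi_0\rangle,\qquad H=Z_1Z_2, \tag{1}
$$

where $|\psi_0\rangle=(R_Y(\pi/4)|0\rangle)^{\otimes n}$ and $G_l=\bigotimes_jG_{l,j}$. The gates are independent, and all angles are uniform in $[0,2\pi)$. We treat two ensembles.

- **Random axes**, as in Ref. [1]: $G_{l,j}=R_{P_{l,j}}(\theta_{l,j})$, with $P_{l,j}$ uniform in $\{X,Y,Z\}$.
- **Fixed axes**: $G_{l,j}=R_Y(\theta_{l,j})R_Z(\varphi_{l,j})$.

The component studied in Ref. [1] is $g=\partial E/\partial\theta_{1,1}$. It has mean zero, and $\operatorname{Var}[g]$ denotes its variance over the whole ensemble. All statements apply to both ensembles, with constants that depend on the ensemble.

**Theorem 1.** *There is a constant $\gamma\in(0,\ln2]$ such that, for every $\epsilon>0$ and all sufficiently large $n$ and $L$,*

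$$
e^{-(\gamma+\epsilon)L}\le\operatorname{Var}[g]\le e^{-(\gamma-\epsilon)L}+2^{-(1-\epsilon)n}. \tag{2}
$$

On the exponential scale, the variance thus arrives at the plateau at depth

$$
L_*=n\ln2/\gamma .
$$

To describe an individual circuit, let $\omega$ denote the axes in the first ensemble and all the angles in the second. Define

$$
v(\omega)=\mathbb E\big[\,\|\nabla E\|^2\,\big|\,\omega\big],
$$

where $\nabla E$ contains the derivatives with respect to all angles. With random axes, $v$ is the mean squared gradient over the one landscape that is actually trained. With fixed axes, it is the squared gradient at the initial point.

**Theorem 2.** *There is a constant $\kappa>0$ such that, for every $\epsilon>0$ and all sufficiently large $n$ and $L$ with $L\le2L_*$,*

$$
\big(\mathbb E\|\nabla E\|\big)^2\le\big(\mathbb E\sqrt v\,\big)^2\le e^{-(\gamma+\kappa)L}+2^{-(1-\epsilon)n}. \tag{3}
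$$

The proofs are in the appendices, and we outline them here. The averaged squares of the Pauli coefficients of the evolving observable follow a Markov chain [10, 11]. On a half-infinite line this chain has a self-adjoint form $T$, and $e^{-\gamma}=\|T\|$.

Call the last non-identity site of a Pauli string its *front*. The rotations tend to equalize $X$, $Y$ and $Z$ at the front, while an advancing front is always a $Z$. We use this conflict to show that biasing the gates near the front by an amount $h$ lowers the norm by an amount of order $h$. Self-adjointness also confines the front, in the histories that matter, to about $\sqrt\ell$ sites during $\ell$ layers. A bias $h\sim\ell^{-3/4}$ on these $\ell^{3/2}$ gates is only an ordinary statistical fluctuation. Yet it lowers the bound on the confined histories by a factor $\exp(-c\ell^{1/4})$. Repeating this gain every $\ell$ layers gives Eq. (3).

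### Consequences for numerical simulations

The two theorems together show that rare circuits carry the variance.

**Corollary.** *Fix $\delta\in(0,1)$. There is $c>0$ such that, for all sufficiently large $L$ with $L\le(1-\delta)L_*$,*

$$
\Pr\big(v>e^{-cL}\operatorname{Var}[g]\big)\le e^{-cL}. \tag{4}
$$

*The same bound holds with $\|\nabla E\|^2$ in place of $v$.*

Indeed, $2^{-n}\le e^{-\gamma L/(1-\delta)}$ in this range. For small $\epsilon$, Eqs. (2) and (3) give $\mathbb E\sqrt v\le e^{-2cL}\sqrt{\operatorname{Var}[g]}$ for some $c>0$, and Markov's inequality gives the claim.

Suppose that one estimates $\operatorname{Var}[g]$ in this range from at most $e^{cL/2}$ circuits drawn from the ensemble. By a union bound, the sample variance is at most $2e^{-cL}\operatorname{Var}[g]$ with probability at least $1-e^{-cL/2}$. Asymptotically, a simulation with polynomially many samples therefore does not measure the slope $\gamma$.

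The gradient is also far from Gaussian. The event $g^2>e^{-cL}\operatorname{Var}[g]$ carries at least half of the variance, so the Cauchy–Schwarz inequality gives $\mathbb Eg^4\ge\frac14e^{cL}\operatorname{Var}[g]^2$.

Finally, take $L=\lfloor\alpha L_*\rfloor$ with $\gamma/(\gamma+\kappa)<\alpha<1$ fixed. With probability tending to one,

$$
\|\nabla E\|^2\le2^{-n+o(n)},\qquad\text{although}\qquad\operatorname{Var}[g]=2^{-\alpha n+o(n)} .
$$

Over a range of depths proportional to $n$, almost every circuit is already on the plateau while the variance is exponentially far above it.

### Comparison with classical networks and polymers

In a classical ReLU network with random weights, the gradient norm is approximately log-normal, with fluctuations controlled by the ratio of depth to width [12]. A very wide network therefore has gradients of typical size close to their root mean square. The circuits above propagate exponentially many Pauli coefficients, and in that sense they are extremely wide. Equation (4) shows that this width does not have the same effect. Our proof traces the failure to the front, which stays sensitive to a few nearby gates however long the string becomes.

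For directed polymers in $1+1$ dimensions, the strict inequality between typical and mean growth rates was proved by Comets and Vargas [13] and made quantitative by Lacoin [9]. Yilmaz and Zeitouni [14] proved an analogue for walks in random environments. Those arguments use an underlying random walk with known statistics. The front of a Pauli string is not Markovian, and we do not know whether it wanders or stays near the end of the chain. Lemma 2 below, together with Carne's bound [15], makes this information unnecessary.

### Conclusions

For the objective $Z_1Z_2$ in two CZ-ladder circuits, the variance and the typical gradient approach the barren plateau at different exponential rates. Even the exact variance then overstates the available signal by a factor exponential in the depth.

These results are asymptotic. The value of $\kappa$ supplied by the proof is very small, and we make no claim about the size of the effect at the 24 qubits simulated in Ref. [1]. We have not shown that the typical gradient has a limiting rate. It also remains open whether, for typical random axes, the angles produce a second exponential gap between $\|\nabla E\|^2$ and $v$, and what happens in higher dimensions.

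### Appendix I

This appendix sets up the Markov chain and proves that its norm is sensitive to the gates at the front.

A *string* is a non-identity Pauli string modulo phase. We use strings on $n$ sites and finitely supported strings on the half-line $\{1,2,\dots\}$. A real function on strings is *balanced* if it is unchanged by exchanging $X$ and $Y$ at any one site. Vectors are balanced unless stated otherwise, with the exception of the point masses $\delta_P$. Unmarked norms are $\ell^2$ norms or the associated operator norms.

**The chain.** We have $W^\dagger PW=\pm C(P)$, where $C$ is an involution. If the letter at site $j$ is $X^{x_j}Z^{z_j}$, then $C$ adds $x_{j-1}+x_{j+1}$ to $z_j$ modulo 2. Thus $C$ preserves balanced functions and moves the front by at most one site.

Conjugation by two copies of a single-qubit gate fixes $I\otimes I$ and $X\otimes X+Y\otimes Y+Z\otimes Z$. On average it sends

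$$
Z\otimes Z\mapsto r\,Z\otimes Z+\tfrac{1-r}2(X\otimes X+Y\otimes Y),
$$

with $r=2/3$ for random axes and $r=1/2$ for fixed axes. Put $a=(3r-1)/2$, which is $1/2$ or $1/4$.

Let $A$ act on every site by fixing $\delta_I$ and $\delta_X+\delta_Y+\delta_Z$, multiplying $2\delta_Z-\delta_X-\delta_Y$ by $a$, and annihilating $\delta_X-\delta_Y$. For one layer $G$ and balanced $p$,

$$
\mathbb E\sum_Pp(P)\,(G^\dagger W^\dagger PWG)^{\otimes2}=\sum_P(ACp)(P)\,P^{\otimes2}. \tag{5}
$$

Both $A$ and $A^{1/2}$ are symmetric stochastic matrices. Their positive entries connect exactly the strings with equal support.

Let $\nu_j$ project onto $2\delta_Z-\delta_X-\delta_Y$ at site $j$, and let $N=\sum_j\nu_j$. On balanced functions, $A=a^N$. On operators, a prime denotes conjugation by $C$. On the half-line, define

$$
T=A^{1/2}CA^{1/2},\qquad\lambda=e^{-\gamma}=\|T\|,
$$

so that

$$
(AC)^t=A^{1/2}T^{t-1}A^{1/2}C. \tag{6}
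$$

**Biased gates.** For $0<h\le1/4$, multiply the law of a gate by the density $1-h\xi$. For random axes, take $\xi=2$ on the $Z$ axis and $\xi=-1$ on the other two. For fixed axes, take $\xi=\frac23\cos2\theta$. In both cases $\xi$ is a function of $\omega$, and Eq. (5) holds with $a$ replaced by $(1-h)a$ at that site. Since $\mathbb E\xi=0$, $\mathbb E\xi^2\le2$ and $|\xi|\le2$,

$$
\mathbb E\,(1-h\xi)^{-1}\le1+4h^2. \tag{7}
$$

Biasing the sites of a set $J$ replaces $A$ by $A_J=D^2A$ and $T$ by $T_J=DTD$, where $D=(1-h)^{\frac12\sum_{j\in J}\nu_j}$. The matrix $A_J$ is still stochastic, and $\|T_J\|\le\lambda$.

Our first estimate uses a commutation argument of the kind in Ref. [16].

**Lemma 1.** *On the half-line or on $n$ sites, $y=ACA^{1/2}u$ satisfies $\langle y,(N+N')y\rangle\le c_0\|u\|^2$, where $c_0$ depends only on $a$.*

*Proof.* Since $ma^m\le1$ for integers $m\ge0$, we have $\langle y,Ny\rangle\le\|u\|^2$. Put $x=A^{1/2}u$, so that $Cy=A'x$. Fix $j$ and factor $A'=A_1A_2$, where $A_1=\prod_{|k-j|\le1}a^{\nu_k'}$.

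The operator $\nu'_k$ acts only on sites $k-1,k,k+1$, so $A_2$ commutes with $\nu_j$. Also $A_1\ge a^3$. Hence

$$
\|\nu_jA'x\|\le\|\nu_jA_2x\|+\|(1-A_1)A_2x\|\le\|\nu_jx\|+a^{-3}\|(1-A_1)A'x\| .
$$

Square this, use $(1-A_1)^2\le\sum_{|k-j|\le1}\nu'_k$, and sum over $j$. The result is

$$
\langle y,N'y\rangle\le2\langle x,Nx\rangle+6a^{-6}\langle A'x,N'A'x\rangle\le(2+6a^{-6})\|u\|^2 .\qquad\square
$$

**Lemma 2.** *On the half-line the following hold.*

*(i) We have $1/2\le\lambda<1$ and $\limsup_k[(AC)^k(H,H)]^{1/k}=\lambda$.*

*(ii) Let $1_J$ project onto strings with front in $J$. There is $c_1>0$, independent of $h$ and $J$, such that $\|1_JT_J1_J\|\le\lambda(1-c_1h)$.*

*Proof.* Let $Q$ be the projector that acts as $\nu_j$ on strings with front $j$. It commutes with every $\nu_k$, and $Q\le N$. Let $\mathsf Z$ project onto strings whose front letter is $Z$.

The vector $(1-Q)y$ does not depend on the front letter, so $\|\mathsf Zy\|\le\|y\|/\sqrt3+\|Qy\|$. Moreover, $C$ maps every string with front letter $X$ or $Y$ to one with front letter $Z$. Thus $\|\mathsf Zy\|^2+\|\mathsf ZCy\|^2\ge\|y\|^2$. Since $1/\sqrt2-1/\sqrt3>1/8$, we obtain

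$$
\max\{\|Qy\|,\|QCy\|\}\ge\|y\|/8 . \tag{8}
$$

(i) The path that stays at $Z_1$ gives $\lambda\ge r\ge1/2$. Suppose $\lambda=1$, and take unit vectors $u$ with $\|Tu\|\to1$. Put $y=A^{1/2}u$. The bound $\|A^{1/2}x\|^2\le\|x\|^2-(1-a)\|Qx\|^2$ then forces $Qy\to0$ and $QCy\to0$, while $\|y\|\to1$. This contradicts Eq. (8).

Next we show that $T$ is irreducible. It connects $P$ to $C(P)$. It also connects any two strings of equal support, through the string of $Z$'s, which $C$ fixes. Consider a string with front $j\ge2$.

- If site $j-1$ is occupied, relabel sites $j-1,j$ as $X,Z$ and apply $C$. The front drops to $j-1$.
- Otherwise, put $X$ at $j$ and $Z$ on the other occupied sites, and apply $C$. This fills sites $j\pm1$. Relabel sites $j-1,j,j+1$ as $X,X,Z$ and apply $C$ again, which leads to the first case.

Every string is therefore connected to $Z_1$. It follows that $\lim_kT^{2k}(P,P)^{1/2k}$ is independent of $P$. This limit is the largest modulus in the support of the spectral measure of $\delta_P$. The $\delta_P$ span the space, so the limit is $\lambda$. Equation (6) and $C(H)=H$ finish part (i).

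(ii) We claim that

$$
\inf_{\|u\|=1}\Big(1-|\langle u,Tu\rangle|/\lambda+\|Qu\|^2\Big)>0. \tag{9}
$$

Otherwise there are unit vectors with $Qu\to0$ and $(T\mp\lambda)u\to0$ for one choice of sign. Then $QTu\to0$, $QT^2u\to0$ and $\|T^2u\|\to\lambda^2$.

Put $y=A^{1/2}Tu=ACA^{1/2}u$, so that $T^2u=A^{1/2}Cy$. We have $\|y\|\ge\lambda^2-o(1)$ and $Qy\to0$. By Eq. (8), $z=QCy$ has norm at least $\lambda^2/8-o(1)$. By Lemma 1, $\langle z,Nz\rangle\le c_0$. Jensen's inequality now gives

$$
\|QT^2u\|^2=\langle z,a^Nz\rangle\ge\|z\|^2a^{c_0/\|z\|^2}.
$$

The right side stays away from zero. This contradiction proves Eq. (9).

Let $c_1$ be the smaller of 1 and the infimum in Eq. (9). Then $|\langle u,Tu\rangle|/\lambda$ is bounded both by $\|u\|^2$ and by $(1-c_1)\|u\|^2+\|Qu\|^2$. Averaging these bounds with weights $1-h$ and $h$ gives

$$
|\langle u,Tu\rangle|\le\lambda(1-c_1h)\Big(\|u\|^2+\frac h{1-h}\|Qu\|^2\Big).
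$$

Take $u=Dx$ with $x=1_Jx$. On such vectors $D^{-2}\ge1+\frac h{1-h}Q$, so the last bracket is at most $\|x\|^2$. Since $1_JT_J1_J$ is self-adjoint, part (ii) follows. $\square$

We also use Carne's bound [15]. For integers $t,d\ge1$ there is a polynomial $q$ of degree less than $d$ such that every self-adjoint $B$ with $\|B\|\le\lambda$ satisfies

$$
\|B^t-q(B)\|\le2\lambda^te^{-d^2/2t}. \tag{10}
$$

To see this, write $x^t$ as the average of the Chebyshev polynomials of degree $|S_t|$, where $S_t$ is a simple random walk. Discard the terms with $|S_t|\ge d$ and apply Hoeffding's inequality. In particular, the right side of Eq. (10) bounds the block of $T^t$ or $T_J^t$ between two sets of front positions at distance at least $d$.

### Appendix II

This appendix controls the initial state and the far end of the chain. All operators here act on $n$ sites.

Let $\psi_s$ be the state after $s$ layers. Let $f_s$ be the function $P\mapsto\mathbb E\langle\psi_s|P|\psi_s\rangle^2$, averaged over exchanges of $X$ and $Y$. Equation (5) gives $f_{s+1}=CAf_s$. Since purity is at most one, every set of sites $V$ satisfies

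$$
\sum_{\operatorname{supp}P\subseteq V}f_s(P)\le2^{|V|}. \tag{11}
$$

As $0\le f_0\le1$, we also have $\|f_0\|\le2^{n/2}$.

For an interval $B$, divide the words on $B$ into three classes: the identity, those of odd weight, and the remaining ones of even weight. Let $M_B$ be the orthogonal projector that averages over the class, keeping the letters outside $B$ fixed. The next lemma uses comparison by word length [17].

**Lemma 3.** *If $m=|B|\ge3$, then, with an absolute constant $c_2$,*

$$
\|(1-M_B)y\|^2\le c_2m^2\mathcal E_B,\qquad\text{where }\ \mathcal E_B=\sum_{j\in B}\big(\|\nu_jy\|^2+\|\nu'_jy\|^2\big).
$$

*Proof.* For a string $S$, let $\tau_S$ send $P$ to $PS$ if the two anticommute, and fix $P$ otherwise. If $S$ is supported on one site $j$, then $\tau_S$ permutes the letters there, and $\|\tau_Sy-y\|\le2\|\nu_jy\|$. Likewise $\tau_{Z_{j-1}X_jZ_{j+1}}=C\tau_{X_j}C$ moves $y$ by at most $2\|\nu'_jy\|$.

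Call the maps of these two kinds that are supported in $B$ *generators*. A product $\pi$ of $k$ generators moves $y$ by at most $2k\sqrt{\mathcal E_B}$, and $\pi\tau_S\pi^{-1}=\tau_{\pi(S)}$. In particular, if $S$ has weight three on consecutive sites of $B$, then $\tau_S$ is a product of boundedly many generators.

Such maps can clear the last site of any consecutive triple. If one of the first two sites is occupied, choose the weight-three word to agree at the last site and to differ at exactly one occupied site. If only the last site is occupied, first use one such map to fill the triple. These moves preserve the parity of the weight.

Sweeping from right to left therefore reduces any odd word $S$ on $B$ to a single letter with $O(m)$ generators. Hence

$$
\|\tau_Sy-y\|^2=O(m^2)\,\mathcal E_B\qquad\text{for every odd }S. \tag{12}
$$

Now fix the letters outside $B$ and a non-identity class. Let $x$ be the restriction of $(1-M_B)y$ to this class, so that $x$ sums to zero. Write $\chi(P,S)=\pm1$ for the commutation sign. Checking site by site gives

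$$
(-1)^{|PS|}=(-1)^{|P|+|S|}\chi(P,S).
$$

The maps $\tau_S$ with odd $S$ thus join exactly the anticommuting pairs in the class. The degree of $P$ in this graph is

$$
\tfrac14\sum_S\big(1-(-1)^{|S|}\big)\big(1-\chi(P,S)\big)\ge\tfrac14(4^m-2^{m+1}),
$$

where the sum runs over all words on $B$. The adjacency matrix has entries $(1-\chi)/2$, and the full Hadamard matrix $\chi$ has norm $2^m$. Consequently

$$
\sum_{S\text{ odd}}\|\tau_Sx-x\|^2\ge\big(\tfrac124^m-2^{m+1}\big)\|x\|^2\ge\tfrac144^m\|x\|^2 .
$$

Sum over the classes and outside letters, and apply Eq. (12). $\square$

**Lemma 4.** *For every $\epsilon>0$ and all sufficiently large $n$, the following hold.*

*(i) If $s\ge\epsilon n$, then $\|f_s\|\le e^{\epsilon n}$.*

*(ii) If $p\ge0$ and $\|p\|_1\le1$, then for every $t\ge0$,*

$$
\|(AC)^tp\|\le e^{\epsilon n}\big[(\lambda e^\epsilon)^t\|p\|+2^{-n}\big].
$$

*Proof.* Set $K=\lceil n^{1/10}\rceil$ and $k=\lceil n^{1/2}\rceil$. Partition the chain into $b\le n^{9/10}$ blocks with lengths between $K$ and $2K$. Their projectors $M_B$ commute. Let $\Lambda$ be the spectral projector onto $\sum_B(1-M_B)<k$.

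If $y$ is $ACA^{1/2}u$ or its image under $C$, Lemmas 1 and 3 give

$$
\|(1-\Lambda)y\|\le\eta\|u\|,\qquad\eta=(4c_0c_2K^2/k)^{1/2}=O(n^{-3/20}). \tag{13}
$$

Let $\sigma(P)$ be the total length of the blocks on which $P$ is not the identity. Each non-identity class has at least $4^{|B|}/4$ elements. Summing over the sets of fewer than $k$ blocks on which $M_B=0$, we find

$$
\|\Lambda\delta_P\|\le(b+1)^k\,2^{b+2Kk}\,2^{-\sigma(P)}=e^{o(n)}2^{-\sigma(P)}. \tag{14}
$$

(i) Equation (11) gives $\sum_Pf_s(P)2^{-\sigma(P)}\le2^b$. Equations (13) and (14) therefore give $\|f_s\|\le\eta\|f_{s-2}\|+e^{o(n)}$. Iterating from $\|f_0\|\le2^{n/2}$ proves the claim.

(ii) We may assume $\mu=\lambda e^\epsilon<1$. Put $p_t=(AC)^tp$ and $t_0=\lfloor K/3\rfloor$, and let $t\ge t_0$. Restriction to strings that occupy every block commutes with $\Lambda$. By Eqs. (13) and (14), this part of $p_t$ has norm at most $\eta\|p_{t-2}\|+\phi$, where $\phi=e^{o(n)}2^{-n}$.

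Consider instead a path of $t_0$ steps that ends with the identity on a block $B$. Going backwards, the empty interval loses at most one site at each end per step. Two fixed adjacent sites in its middle are therefore empty throughout.

On either side of these two sites, the path follows the half-line chain, mirrored on the right. At least one side is not the identity. All entries are nonnegative, so Eq. (6) bounds the norm of the matrix of these paths by $\lambda^{t_0-1}$. Summing over $B$ gives

$$
\|p_t\|\le\eta\|p_{t-2}\|+b\lambda^{t_0-1}\|p_{t-t_0}\|+\phi .
$$

For large $n$ we have $\eta\mu^{-2}+b\lambda^{t_0-1}\mu^{-t_0}\le1/2$. Induction, starting from $\|p_t\|\le\|p\|$ for $t<t_0$, gives $\|p_t\|\le\mu^{t-t_0}\|p\|+2\phi$. Since $\mu^{-t_0}=e^{o(n)}$, the claim follows. $\square$

### Appendix III

We can now prove the theorems. Let $O_t$ be $H$ conjugated by the last $t$ layers. Its front is at most $t+2$. If $n>L+3$, we may therefore replace $n$ by $L+3$ without changing $E$, and we do so.

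Every derivative of $E$ is half the difference of two values of $E$, with that angle shifted by $\pm\pi/2$ [18]. These shifts preserve the ensemble. Writing $\|F\|_\omega=\mathbb E[F^2|\omega]^{1/2}$, we obtain

$$
\operatorname{Var}[g]\le\mathbb EE^2,\qquad\mathbb E\|\nabla E\|\le\mathbb E\sqrt v\le2nL\,\mathbb E\|E\|_\omega . \tag{15}
$$

Below, $\epsilon>0$ is small and is rescaled at the end. Constants in $O(\epsilon L)$ do not depend on $\epsilon$.

**Proof of Theorem 1.** Take $s=\lceil\epsilon n\rceil$. By Eq. (5) and Lemma 4,

$$
\mathbb EE^2=\langle f_s,(AC)^{L-s}\delta_H\rangle\le e^{2\epsilon n}\big[(\lambda e^\epsilon)^{L-s}+2^{-n}\big].
$$

If $n$ was replaced by $L+3$, then $2^{-n}\le\lambda^L$ because $\lambda\ge1/2$. The upper bound follows in either case.

For the lower bound, Eq. (5) shows that the Pauli coefficients of $O_{L-1}$ are orthogonal random variables. They are independent of the first layer. Keeping only the coefficient of $H$ gives

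$$
\operatorname{Var}[g]\ge(AC)^{L-1}(H,H)\;\mathbb E\big(\partial_{\theta_{1,1}}\langle\psi_0|G_1^\dagger HG_1|\psi_0\rangle\big)^2 .
$$

The last factor is a positive constant. By Lemma 2(i), some $k$ satisfies $(AC)^k(H,H)\ge(\lambda e^{-\epsilon/2})^k$ on the half-line. The same holds on $n\ge k+3$ sites. Concatenate these loops, and use $(AC)(H,H)=r^2$ for the fewer than $k$ remaining steps. $\square$

**Proof of Theorem 2.** We follow the scheme of Ref. [9], which combines a fractional moment with coarse graining and a change of measure.

*Step 1: one period.* Choose integers $R,w\ge2$, and put $\ell=w^2+1$. Divide the half-line into cells $I_i=\{iw+1,\dots,(i+1)w\}$ for $i\ge0$, and let $\Pi_i$ project onto fronts in $I_i$. Let $J_i$ be the set of sites within distance $Rw$ of $I_i$. We bias $J_i$ for $\ell$ layers with

$$
h=[(2R+1)w\ell]^{-1/2}.
$$

By Eq. (7), the reciprocal of the resulting density has mean at most $e^4$.

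Write $J=J_i$. We have $(A_JC)^\ell=A_J^{1/2}T_J^{w^2}A_J^{1/2}C$, and the initial $C$ moves the front by at most one site. Equation (10) gives

$$
\|\Pi_j(A_JC)^\ell\Pi_i\|\le2\lambda^{\ell-1}e^{-(|i-j|-1)_+^2/2}.
$$

For a second bound, consider a vector whose front is within distance one of $I_i$. On this vector, a polynomial of degree less than $Rw$ gives the same result at $T_J$ as at $1_JT_J1_J$. Apply Eq. (10) to both operators, and then apply Lemma 2(ii). This yields

$$
\|(A_JC)^\ell\Pi_i\|\le\lambda^{\ell-1}\big(e^{-c_1hw^2}+4e^{-R^2/2}\big).
$$

Define $\beta_d=\min\{5e^{-R^2/2},\,2e^{-(|d|-1)_+^2/2}\}$. By dominated convergence, we can fix $R$ so that

$$
\sum_{d\in\mathbb Z}(e^4\beta_d/\lambda)^{1/2}\le e^{-1}. \tag{16}
$$

For this $R$, we have $hw^2\to\infty$ as $w\to\infty$. Fix $w$ with $c_1hw^2\ge R^2/2$. The two bounds then combine to give

$$
\|\Pi_j(A_{J_i}C)^\ell\Pi_i\|\le\lambda^{\ell-1}\beta_{j-i}. \tag{17}
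$$

The constants $R$, $w$ and $\ell$ do not depend on $n$, $L$ or $\epsilon$.

*Step 2: histories that avoid the far end.* Let $t=m\ell$ be the largest multiple of $\ell$ with $L-t\ge\epsilon n$. Evolve $H$ through the last $t$ layers, deleting after each step all Pauli terms with front $n$. The terms that remain evolve as they would on the half-line.

Split the surviving operator according to the cells $\Gamma=(i_1,\dots,i_m)$ that contain its front at times $\ell,\dots,m\ell$, and put $i_0=0$. Let $E_\Gamma$ be the expectation of the corresponding part in $\psi_{L-t}$. Let $E^{(k)}$ be the contribution of the terms deleted at step $k$, evolved from then on without deletion. By linearity,

$$
E=\sum_\Gamma E_\Gamma+\sum_{k\le t}E^{(k)}. \tag{18}
$$

Fix $\Gamma$, and bias the sites $J_{i_{k-1}}$ during the $k$th period, for each $k\le m$. The density $\rho_\Gamma$ of this bias depends only on $\omega$, and $\mathbb E\rho_\Gamma^{-1}\le e^{4m}$.

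The biased gates are independent, and restrictions on the front preserve balanced functions. Equation (5) therefore gives $\mathbb E[\rho_\Gamma E_\Gamma^2]=\langle f_{L-t},p_\Gamma\rangle$ for a nonnegative vector $p_\Gamma$. Entrywise, $p_\Gamma$ is at most the product of the $m$ half-line matrices in Eq. (17), applied to $\delta_H$. The Cauchy–Schwarz inequality and Lemma 4(i) now give

$$
\mathbb E\|E_\Gamma\|_\omega\le\big(\mathbb E\rho_\Gamma^{-1}\big)^{1/2}\big(\mathbb E[\rho_\Gamma E_\Gamma^2]\big)^{1/2}\le e^{\epsilon n/2}\prod_{k=1}^m\big(e^4\lambda^{\ell-1}\beta_{i_k-i_{k-1}}\big)^{1/2}.
$$

Summing over $\Gamma$ with Eq. (16),

$$
\Big(\sum_\Gamma\mathbb E\|E_\Gamma\|_\omega\Big)^2\le e^{\epsilon n}\lambda^te^{-2m}\le\lambda^Le^{-2L/\ell+O(\epsilon L)}. \tag{19}
$$

*Step 3: histories that reach the far end.* If $n=L+3$, there are none. Otherwise $n$ is the original number of qubits, and $L\le2L_*$ gives $n\ge\gamma L/(2\ln2)$. Hence $(n-2)^2/2L\ge\gamma^2L/4$ for large $L$.

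Let $p^{(k)}$ be the vector of mean squared coefficients deleted at step $k$. It is nonnegative and balanced, and $\|p^{(k)}\|_1\le1$. Its front has moved from site 2 to site $n$ under the half-line dynamics. By Eqs. (6) and (10),

$$
\|p^{(k)}\|\le2\lambda^{k-1}e^{-(n-2)^2/2L}\le2\lambda^{k-1}e^{-\gamma^2L/4}.
$$

Both parts of Lemma 4 then give

$$
\big(\mathbb E\|E^{(k)}\|_\omega\big)^2\le\langle f_{L-t},(AC)^{t-k}p^{(k)}\rangle\le e^{O(\epsilon L)}\big(\lambda^Le^{-\gamma^2L/4}+2^{-n}\big). \tag{20}
$$

Combine Eqs. (15) and (18)–(20). Factors polynomial in $L$ are absorbed in $e^{O(\epsilon L)}$, and $L=O(n)$. After rescaling $\epsilon$, Eq. (3) follows for any $\kappa$ with $0<\kappa<\min\{2/\ell,\gamma^2/4\}$. $\square$
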